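\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,dsfont}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\X}{{\cal X}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Eb}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\I}{\mathcal{I}}


\begin{document}
\title{Critical bandwidths for recursive nonparametric regression with a Gaussian functional covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how fast the bandwidths of the recursive kernel estimators of Amiri, Crambes and Thiam may decrease when the covariate is a Gaussian curve with polynomially decaying eigenvalues and the prediction is made at a new curve with the same law. Consistency is characterized by integral tests, which separate the unweighted estimator from all the other members of the family. At the critical bandwidth, the rate of the unweighted estimator is governed by the persistence exponent of an explicit stationary Gaussian process. For Brownian motion in $L^2[0,1]$, this bandwidth is $h_n^2=9/(32\ln n)$, and the process is the one that describes the real zeros of random polynomials. The unweighted estimator then has mean square error $(\ln n)^{-3/16+o(1)}$ for every Lipschitz regression operator, while the error of each weighted estimator tends to half the noise variance.
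\end{abstract}

\noindent{\it Keywords~:} Functional data, recursive kernel estimators, randomly centered small balls, integral test, persistence exponent, quadratic error.\\
\noindent{\it MSC~:} 62G08,~~62G20,~~60G15.

\section{Introduction}\label{intro}
Kernel methods predict the response attached to a curve by averaging the responses attached to nearby curves. In a function space nearby curves are scarce, and the behavior of these methods depends on the probability of small balls; see the monograph of \citet{FV06}. The model is
\begin{equation}\label{regression}
Y=r(\X)+\varepsilon,
\end{equation}
where $Y$ is real and $\X$ takes its values in a space $(\mathcal E,\|\cdot\|)$. Write $F_\chi(h)=\Pb(\|\X-\chi\|\le h)$ for $\chi\in\mathcal E$. Given independent copies $(\X_i,Y_i)$ of $(\X,Y)$, a kernel $K$ and bandwidths $(h_i)$, \citet{ACT} introduced the estimators
\begin{equation}\label{estim}
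r_n^{[\ell]}(\chi)=\frac{\sum\limits_{i=1}^n\dfrac{Y_i}{F_\chi(h_i)^{\ell}}K\left(\dfrac{\|\chi-\X_i\|}{h_i}\right)}{\sum\limits_{i=1}^n\dfrac{1}{F_\chi(h_i)^{\ell}}K\left(\dfrac{\|\chi-\X_i\|}{h_i}\right)},\qquad \ell\in[0,1],
\end{equation}
which can be updated one observation at a time. They obtained the mean square error, an almost sure rate and a central limit theorem. Dependent data were treated by \citet{AT14}, and other recursions by \citet{Slaoui}. For the non-recursive estimator, the logarithmic rates that arise with Gaussian covariates were studied by \citet{Mas} and \citet{CC20}.

The theory of \citet{ACT} concerns a fixed curve $\chi$ such that $nF_\chi(h_n)\to\infty$, and the later results that we know rest on similar conditions. Their simulations, however, measure the error at a \emph{new Brownian curve}, and show almost no effect of $\ell$. This suggests the question studied here. How fast may the bandwidths decrease if \eqref{estim} is to be consistent at a new curve drawn from the law of $\X$? Does the answer depend on $\ell$, and what happens at the boundary?

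In $\R^d$ the answer is classical. With a design density, $F_\chi(h)$ is of order $h^d$ at almost every point. The case $\ell=0$ requires $\sum h_n^d=\infty$ (\citet{GP87}), and the non-recursive estimator requires $nh_n^d\to\infty$. For Gaussian curves, \citet{Dereich} and \citet{DL05} proved that $\ln F_\chi(h)$ has a deterministic equivalent at almost every $\chi$, and the latter paper also gives concentration bounds. This locates the critical bandwidth to first order. It does not decide consistency there, because the error term is inside an exponential.

We show that this error term is, up to a logarithmic remainder, a rescaled stationary Gaussian process with smooth paths. At a given curve, periods in which neighbors are abundant therefore alternate with periods in which none arrives. With $\ell=0$, the estimator keeps what it learned in the good periods. With $\ell>0$, it collapses onto a single response in each bad period. We deduce necessary and sufficient conditions for consistency in both cases. The variance for $\ell=0$ comes from the rare curves that have not yet had a good period, so that its rate is a persistence exponent. For Brownian motion the process is the one that \citet{DPSZ} associated with random polynomials. Its exponent, $3/16$, was found by \citet{PS18} and \citet{FTZ}.

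Two ideas in the proofs come from other problems. \citet{DK99} expanded the probability of a ball centered at a random string around its saddle point, and obtained an invariance principle with a Brownian limit. The reduction of a persistence problem to a stationary Gaussian one by strong approximation is the method of \citet{DPSZ}.

Section 2 contains the assumptions and the results. Section 3 works out the Brownian example, and Section 4 is devoted to the proofs.

\section{Functional regression estimation at a new curve}
\subsection{Notations and assumptions}
Let $\mathcal E$ be a separable Hilbert space and $\mu$ the law of $\X$. We set $0/0=0$ in \eqref{estim}. The mean square error at a new curve is
$$R_n^{[\ell]}=\int \Eb\left[\left(r_n^{[\ell]}(\chi)-r(\chi)\right)^2\right]\mu(d\chi).$$
The standard normal distribution function is denoted by $\Phi$. Our assumptions on the model are the following.
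\begin{description}
\item[H1] $\X$ is centered Gaussian. Its covariance operator has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and $\lambda_j^{-1/\alpha}=\omega j+O(1)$ for some $\alpha>1$ and $\omega>0$.
\item[H2] $K$ is measurable, vanishes outside $[0,1]$, and $0<K_-\le K\le K_+<\infty$ on $[0,1]$.
\item[H3] $\varepsilon$ is centered and independent of $\X$, with variance $\sigma^2\in(0,\infty)$. For some $\beta\in(0,1]$, $q\ge0$ and $C>0$, and all $x,x'\in\mathcal E$,
$$|r(x)-r(x')|\le C(1+\|x\|+\|x'\|)^q\|x-x'\|^\beta .$$
\end{description}
In $L^2[0,1]$, Brownian motion and the Brownian bridge satisfy {\bf H1} with $\alpha=2$ and $\omega=\pi$. Fractional Brownian motion with Hurst index $H$ satisfies it with $\alpha=2H+1$ (\citet{CK18}, Theorem 2.1). Assumption {\bf H2} is the kernel condition of \citet{ACT}.

The first order of $-\ln F_\chi(h)$ will be
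\begin{equation}\label{Psi}
\Psi(h)=\frac{\alpha-1}{2}\left(\frac{(\alpha+1)\pi}{\alpha^2\omega\sin(\pi/\alpha)}\right)^{\frac{\alpha}{\alpha-1}}h^{-\frac{2}{\alpha-1}} .
\end{equation}
We call the bandwidths \emph{critical} if $\Psi(h_n)=\ln n$, and we study a window around them.
\begin{description}
\item[H4] The sequence $(h_n)$ is positive and nonincreasing, and for large $n$
$$\Psi(h_n)=\ln n+b(\ln\ln n)\sqrt{\frac{\ln n}{\alpha+1}},$$
where $b$ is a monotone Lipschitz function on a half-line $[\tau_0,\infty)$.
\end{description}
A larger $b$ means smaller bandwidths. For a monotone function $f$ on $[\tau_0,\infty)$, put $f_+=\max(f,0)$ and
$$\I(f)=\int_{\tau_0}^\infty \exp\left(-f_+(\tau)^2/2\right)d\tau .$$
Finally, $Z$ denotes the continuous, centered, stationary Gaussian process with correlation function
\begin{equation}\label{rho}
\rho(\tau)=\frac{\alpha}{\alpha-1}\,\frac{\sinh((\alpha-1)\tau/2)}{\sinh(\alpha\tau/2)}
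\end{equation}
and variance $1$. Its \emph{persistence exponent} at the level $z\in\R$ is
\begin{equation}\label{theta}
\theta_\alpha(z)=-\lim_{\tau\to\infty}\frac{\ln\Pi(z,\tau)}{\tau},\qquad\text{where }\ \Pi(z,\tau)=\Pb\Big(\max_{[0,\tau]}Z<z\Big).
\end{equation}
This limit exists in $(0,\infty)$ and tends to infinity as $z\to-\infty$ (Lemma \ref{persist}).

\subsection{Main results}
We begin with the small ball probability at a random center.

\begin{thm}\label{smallball}
Under {\bf H1}, one can construct on the same probability space a curve $\chi$ with law $\mu$ and the process $Z$, so that the remainder $\Delta$ defined by
$$\ln F_\chi(h)=-t+\sqrt{\frac{t}{\alpha+1}}\,Z(\ln t)+\Delta(t),\qquad t=\Psi(h),$$
has the following property. For every $\kappa>0$ there is a constant $C$ such that, for all $T\ge3$,
$$\Pb\big(|\Delta(t)|\le C\ln t\ \text{ for all }t\ge T\big)\ge1-CT^{-\kappa}.$$
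\end{thm}

The first term is the deterministic equivalent of \citet{Dereich}, and we claim no novelty for it. The second term shows that there is no function $\phi$ with $F_\chi(h)\asymp\phi(h)$ on a set of curves of positive measure, even with constants depending on $\chi$. Indeed, for two independent curves, $(Z-Z')/\sqrt2$ has the law of $Z$, so that $F_\chi(h)/F_{\chi'}(h)$ is almost surely unbounded as $h\to0$. Thus the finite-dimensional criteria cannot be transposed by replacing $h^d$ with some $\phi(h)$. The next theorem gives the criteria that hold instead.

\begin{thm}\label{test}
Under {\bf H1}--{\bf H4}, the following statements hold for $\mu$-almost every $\chi$.
\begin{description}
\item[(i)] If $\I(b)=\infty$, then $r_n^{[0]}(\chi)\to r(\chi)$ a.s. If $\I(b)<\infty$, then $r_n^{[0]}(\chi)$ is a.s.\ updated only finitely many times, and does not converge to $r(\chi)$ in probability.
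\item[(ii)] Let $0<\ell\le1$. If $\I(-b)<\infty$, then $r_n^{[\ell]}(\chi)\to r(\chi)$ a.s. If $\I(-b)=\infty$, then $r_n^{[\ell]}(\chi)$ does not converge to $r(\chi)$ in probability.
\end{description}
\end{thm}

The two boundaries are near $b(\tau)=\sqrt{2\ln\tau}$ and $b(\tau)=-\sqrt{2\ln \tau}$, on opposite sides of the critical bandwidth. Between them, the proof shows that $\liminf nF_\chi(h_n)=0$ and $\limsup nF_\chi(h_n)=\infty$ at almost every curve. For the mean square error, a third boundary appears.

\begin{thm}\label{limitrisk}
Assume {\bf H1}--{\bf H4}. If $\I(b)<\infty$, then $R_n^{[\ell]}$ has a positive limit for every $\ell\in[0,1]$. If $\I(b)=\infty$, then $R_n^{[0]}\to0$, whereas
$$R_n^{[\ell]}=\sigma^2\,\Phi\big(b(\ln\ln n)\big)+o(1)\qquad\text{for every }\ell\in(0,1].$$
In both cases, the ball of radius $h_n$ around a new curve contains none of $\X_1,\dots,\X_n$ with probability $\Phi(b(\ln\ln n))+o(1)$.
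\end{thm}

Hence, for $\ell>0$, $R_n^{[\ell]}\to0$ if and only if $b(\tau)\to-\infty$. The same condition is needed for the non-recursive estimator to be defined with probability tending to one. When $b$ is constant, only $r_n^{[0]}$ is consistent. Our main result gives its rate.

\begin{thm}\label{rate}
Assume {\bf H1}--{\bf H4} with $b$ constant, and set $\gamma=\beta(\alpha-1)$. Then
$$(\ln n)^{-\theta_\alpha(b)+o(1)}\le R_n^{[0]}\le(\ln n)^{-\min\{\theta_\alpha(b),\gamma\}+o(1)}.$$
In particular, $R_n^{[0]}=(\ln n)^{-\theta_\alpha(b)+o(1)}$ as soon as $\gamma\ge\theta_\alpha(b)$.
\end{thm}

Here $(\ln n)^{-\gamma}\asymp h_n^{2\beta}$ is the usual bound on the squared bias. For a sufficiently negative constant $b$, the error of $r_n^{[0]}$ is thus at most $h_n^{2\beta+o(1)}$, although no other member of the family is consistent. The lower bound is proved on an event where the denominator of \eqref{estim} is positive, so it does not depend on the convention $0/0=0$.

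\section{The Brownian example}
Let $\X$ be a standard Brownian motion in $\mathcal E=L^2[0,1]$, and assume {\bf H2} and {\bf H3}. The operator $r(\chi)=\int_0^1\chi(s)^2ds$ simulated by \citet{ACT} satisfies {\bf H3} with $\beta=q=1$. Formulas \eqref{Psi} and \eqref{rho} become
$$\Psi(h)=\frac{9}{32h^2},\qquad \rho(\tau)=\frac1{\cosh(\tau/2)}.$$

\subsection{Choice of the bandwidth}
\begin{coro}\label{brown}
Let $h_n^2=A/\ln n$ for $n\ge2$, and $h_1=h_2$.
\begin{description}
\item[(i)] If $A>9/32$, every $r_n^{[\ell]}$ is strongly consistent at almost every curve. If $A<9/32$, every $r_n^{[\ell]}$ is inconsistent at almost every curve.
\item[(ii)] If $A=9/32$, then $r_n^{[0]}$ is strongly consistent at almost every curve, and $R_n^{[\ell]}\to\sigma^2/2$ for $0<\ell\le 1$. If moreover $\beta\ge3/16$, then
$$R_n^{[0]}=(\ln n)^{-3/16+o(1)}.$$
\end{description}
\end{coro}
The exponent depends neither on the kernel, nor on the law of the noise, nor on $r$.

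\subsection{Choice of the parameter $\ell$}
Take, for large $n$,
\begin{equation}\label{lilband}
\frac{9}{32h_n^2}=\ln n+c\sqrt{\ln n\,\ln\ln\ln n},\qquad c\in\R .
\end{equation}
This is {\bf H4} with $b(\tau)=c\sqrt{3\ln\tau}$. The integral $\int^\infty\tau^{-3c^2/2}d\tau$ diverges if and only if $|c|\le c_*:=\sqrt{2/3}$. Theorems \ref{test} and \ref{limitrisk} therefore give Table 1.

\begin{table}[h!]
\begin{center}\small
\begin{tabular}{llccccc}
 & & $c<-c_*$ & $-c_*\le c<0$ & $c=0$ & $0<c\le c_*$ & $c>c_*$\\ \hline
$\ell=0$ & consistent $\mu$-a.e. & yes & yes & yes & yes & no\\
 & $\lim R_n^{[0]}$ & $0$ & $0$ & $0$ & $0$ & $>0$\\ \hline
$\ell>0$ & consistent $\mu$-a.e. & yes & no & no & no & no\\
 & $\lim R_n^{[\ell]}$ & $0$ & $0$ & $\sigma^2/2$ & $\sigma^2$ & $>0$
\end{tabular}
\caption{Behavior of $r_n^{[\ell]}$ for a Brownian covariate and the bandwidths \eqref{lilband}.}
\end{center}
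\end{table}

\subsection{Choice of the semi-norm}
These results use the full $L^2$ norm. They do not conflict with the comparison of the values of $\ell$ in \citet{ACT}, which was made with a semi-norm based on three principal components. With a fixed number of components the problem is finite-dimensional, and the fluctuations of Theorem \ref{smallball} are absent. Note also that $Z$ evolves on the time scale $\ln\ln n$, so that the exponent $3/16$ should not be expected to appear in a direct simulation.

\section{Proofs}\label{proof}
The letters $C$ and $c$ denote positive constants that may change from line to line. The new curve is $\chi=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where the $\xi_j$ are independent standard normal variables, independent of the sample. We write $\Pb_\chi$ and $\Eb_\chi$ when $\chi$ is fixed. Put
$$p_i=F_\chi(h_i),\qquad L_n=np_n,\qquad m_n=\sum_{i=1}^np_i,\qquad K_i=K\left(\frac{\|\chi-\X_i\|}{h_i}\right).$$
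The sequence $(p_i)$ is nonincreasing, and it is positive because $\mu$ has full support. An index $i$ is a \emph{hit} if $K_i>0$. Under $\Pb_\chi$, these events are independent and have probabilities $p_i$. Let $N_n$ be the number of hits up to $n$. Set $w_{n,i}=p_i^{-\ell}K_i/\sum_{j\le n}p_j^{-\ell}K_j$ and
$$B_n=\sum_{i=1}^nw_{n,i}\,r(\X_i)-r(\chi),\qquad V_n=\sum_{i=1}^nw_{n,i}^2\le\max_iw_{n,i}\le1 .$$
Then
\begin{equation}\label{decomp}
r_n^{[\ell]}(\chi)-r(\chi)=B_n+\sum_{i=1}^nw_{n,i}\varepsilon_i,\qquad R_n^{[\ell]}=\Eb B_n^2+\sigma^2\Eb V_n .
\end{equation}
By {\bf H3}, there is a function $G(\chi)=C(1+\|\chi\|)^{q+1}\ge1$ such that
\begin{equation}\label{envelope}
|B_n|\le G(\chi),\qquad |r(\X_i)-r(\chi)|\le G(\chi)\min(1,h_i^\beta)\ \text{ for every hit } i.
\end{equation}

\subsection{Proof of Theorem \ref{smallball}}
Multiplying the norm and $h$ by $\omega^{\alpha/2}$, we may assume that $\omega=1$. Put $x_j=\lambda_j^{-1/\alpha}$ and $\nu(y)=\#\{j:x_j\le y\}$. By {\bf H1}, and because $\nu$ vanishes near $0$,
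\begin{equation}\label{count}
|\nu(y)-y|\le C\min(y,1),\qquad y\ge0 .
\end{equation}
Let $g(x)=1/(1+x^\alpha)$ and $I=\int_0^\infty g(x)dx=\pi/(\alpha\sin(\pi/\alpha))$. An integration by parts and a partial fraction decomposition give
\begin{equation}\label{integrals}
\int_0^\infty\ln(1+x^{-\alpha})dx=\alpha I,\qquad \int_0^\infty g(x)g(zx)dx=I\,\frac{z^{\alpha-1}-1}{z^\alpha-1},
\end{equation}
where the last expression equals $I(\alpha-1)/\alpha$ at $z=1$. Set
$$a=\frac{(\alpha+1)I}{\alpha},\qquad u(t)=\frac{2t}{(\alpha-1)a}.$$
The relation $t=\Psi(h)$ is then equivalent to $h^2=a\,u(t)^{1-\alpha}$.

Let $S_m=\sum_{j\le m}(1-\xi_j^2)$. The summands are centered, have variance $2$, and have a finite moment generating function near $0$. By \citet{KMT}, we can construct $(\xi_j)$ together with a standard Brownian motion $W$ so that
\begin{equation}\label{kmt}
\Pb\Big(\max_{j\le m}|S_j-\sqrt2\,W(j)|>C\ln m+z\Big)\le Ce^{-cz},\qquad m\ge1,\ z>0 .
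\end{equation}
Define
$$\Gamma(u)=\frac1{\sqrt2}\int_0^\infty W(ux)|g'(x)|\,dx=\frac1{\sqrt2}\int_0^\infty g(y/u)\,dW(y).$$
By \eqref{integrals}, the variance of $\Gamma(u(t))$ is $t/(\alpha+1)$, and the correlation between $\Gamma(u)$ and $\Gamma(ue^\tau)$ is
$$\frac{\alpha}{\alpha-1}\,e^{\tau/2}\,\frac{e^{(\alpha-1)\tau}-1}{e^{\alpha\tau}-1}=\rho(\tau).$$
We can therefore define $Z$ by
\begin{equation}\label{defZ}
\Gamma(u(t))=\sqrt{t/(\alpha+1)}\;Z(\ln t).
\end{equation}

Fix $\kappa>0$. For $T\ge 3$, let $\Omega_T$ be the event that, for all $y\ge0$,
\begin{gather*}
|S_{\nu(y)}-\sqrt2\,W(y)|\le C_0\ln(T+y),\qquad |W(y)|\le C_0\sqrt{(1+y)\ln(T+y)},\\
\sum_{j\le\nu(y)}(1+|\xi_j|^3)\le C_0(T+y).
\end{gather*}
These events increase with $T$. In all the estimates made on $\Omega_T$, the constants are deterministic and may depend on $\kappa$, but not on $T$. It is enough to consider large $T$. Finally, let
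$$\Lambda(s)=\ln\int e^{-s\|x-\chi\|^2/2}\mu(dx),\qquad s>0 .$$
We need three lemmas.

\begin{lem}\label{good}
If $C_0$ is large enough, then $\Pb(\Omega_T^c)\le CT^{-\kappa}$.
\end{lem}

\begin{lem}\label{laplace}
On $\Omega_T$, for all $u\ge u(T)/2$,
$$\left|\Lambda(u^\alpha)+\frac{\alpha a}{2}u-\Gamma(u)\right|\le C\ln u,\qquad |\Gamma(u)|+u|\Gamma'(u)|\le C\sqrt{u\ln u}.$$
\end{lem}

\begin{lem}\label{saddle}
On $\Omega_T$, if $u\ge u(T)/2$ and $h^2/2=-\Lambda'(u^\alpha)$, then
$$0\le \tfrac12h^2u^\alpha+\Lambda(u^\alpha)-\ln F_\chi(h)\le C\ln u .$$
\end{lem}

Work on $\Omega_T$. Let $t=\Psi(h)\ge T$, $u_0=u(t)$ and $Q(u)=\frac12h^2u^\alpha+\Lambda(u^\alpha)$. By Lemma \ref{laplace}, uniformly on $[u_0/2,2u_0]$,
$$Q(u)=\frac a2\left(u_0^{1-\alpha}u^\alpha-\alpha u\right)+\Gamma(u)+O(\ln t).$$
The first term equals $-t$ at $u_0$, has zero derivative there, and has second derivative at least $c/t$ on this interval. Hence $Q(u_0)=-t+\Gamma(u_0)+O(\ln t)$, and
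$$Q(u)-Q(u_0)\ge c\,\frac{(u-u_0)^2}{t}-C|u-u_0|\sqrt{\frac{\ln t}{t}}-C\ln t .$$
The right-hand side is positive at both endpoints, and is at least $-C\ln t$ everywhere. So the minimum of $Q$ on the interval is attained at an interior point $u_*$, and $Q(u_*)=Q(u_0)+O(\ln t)$. The equation $Q'(u_*)=0$ is the hypothesis of Lemma \ref{saddle}. Therefore $\ln F_\chi(h)=-t+\Gamma(u_0)+O(\ln t)$, and the theorem follows from \eqref{defZ} and Lemma \ref{good}. \hfill$\square$

\subsubsection{Proof of Lemma \ref{good}}
Consider $y\in[m,m+1]$, where $m\ge0$ is an integer. We have $|\nu(y)-y|\le C$. Apply \eqref{kmt} with $z$ a large multiple of $\ln(T+m)$. Apply also the Gaussian tail bounds for the oscillation of $W$ on an interval of bounded length and for $\max_{[0,m+1]}|W|$. If $C_0$ is large, the probability that one of the first two inequalities defining $\Omega_T$ fails on $[m,m+1]$ is then at most $C(T+m)^{-\kappa-1}$. Summing over $m$ gives $CT^{-\kappa}$.

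The variable $|\xi_1|^3$ has all moments, and its mean is less than $2$. Markov's inequality with a high moment yields $\Pb(\sum_{j\le m}|\xi_j|^3>2m)\le Cm^{-\kappa-1}$. Outside an event of probability $CT^{-\kappa}$, we thus have $\sum_{j\le m}|\xi_j|^3\le2m$ for all $m\ge T$. This implies the third inequality. \hfill$\square$

\subsubsection{Proof of Lemma \ref{laplace}}
Put $s=u^\alpha$ and $g_j=g(x_j/u)=s\lambda_j/(1+s\lambda_j)$. Let $f(x)=\ln(1+x^{-\alpha})+g(x)$. Integrating coordinate by coordinate, we get
$$\Lambda(s)=-\frac12\sum_j\left[\ln(1+s\lambda_j)+g_j\xi_j^2\right]=-\frac12\sum_jf(x_j/u)+\frac12\sum_jg_j(1-\xi_j^2).$$
The functions $f$ and $g$ decrease to $0$. By Fubini's Theorem,
$$\sum_jf(x_j/u)=\int_0^\infty\nu(ux)|f'(x)|dx,\qquad \sum_jg_j(1-\xi_j^2)=\int_0^\infty S_{\nu(ux)}|g'(x)|dx .$$
By \eqref{count} and \eqref{integrals}, the first integral differs from $u\int_0^\infty f=\alpha au$ by at most
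$$C\int_0^\infty\min(ux,1)|f'(x)|dx=Cu\int_0^{1/u}f(x)dx\le C\ln u .$$
Next, $|g'(x)|+|(xg'(x))'|\le C(1+x)^{-\alpha-1}$. On $\Omega_T$, the second integral thus differs from $2\Gamma(u)$ by at most $C_0\int_0^\infty\ln(T+ux)|g'(x)|dx\le C\ln u$. This proves the first bound.

Differentiating $\Gamma(u)=-(\sqrt2\,u)^{-1}\int_0^\infty W(y)g'(y/u)dy$ gives
$$u\Gamma'(u)=\frac1{\sqrt2}\int_0^\infty W(ux)\,(xg'(x))'dx .$$
The second bound now follows from the bound on $|W|$ in $\Omega_T$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{saddle}}
We use an exponential change of measure, as in \citet{Lifshits}. Keep the notations $s$ and $g_j$, and let $D(x)=\|x-\chi\|^2/2$. Let $\mu_s$ be the probability measure with density $e^{-sD-\Lambda(s)}$ with respect to $\mu$. By hypothesis, $U=s(D-h^2/2)$ is centered under $\mu_s$. Moreover,
\begin{equation}\label{tilt}
F_\chi(h)=e^{sh^2/2+\Lambda(s)}\int e^{U}\mathds{1}_{\{U\le0\}}\,d\mu_s .
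\end{equation}
The integral is at most $1$, which gives the first inequality.

Under $\mu_s$, the coordinates remain independent and Gaussian. The variable $sD$ has the law of $\frac12\sum_jg_j(\zeta_j-\sqrt{1-g_j}\,\xi_j)^2$, where the $\zeta_j$ are independent standard normal variables and the $\xi_j$ are fixed. Hence $U$ has the law of $\sum_jU_j$, with
$$U_j=\tfrac12g_j(\zeta_j^2-1)-g_j\sqrt{1-g_j}\,\xi_j\zeta_j .$$
The variance $v$ of $U$ is at least $\frac12\sum_j g_j^2\ge\nu(u)/8\ge cu$. Both $v$ and the sum of the third absolute moments of the $U_j$ are at most
$$C\sum_jg_j(1+|\xi_j|^3)\le C\int_0^\infty(T+ux)|g'(x)|dx\le Cu .$$
The Berry--Esseen inequality extends to convergent series by passing to the limit. It shows that the distribution function of $U/\sqrt v$ is within $Cu^{-1/2}$ of $\Phi$. For a large constant $C_1$ and large $u$, we deduce $\mu_s(-C_1<U\le0)\ge u^{-1/2}$. The integral in \eqref{tilt} is therefore at least $e^{-C_1}u^{-1/2}$. \hfill$\square$

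\subsection{Proof of Theorem \ref{test}}
Put $n(\tau)=\lfloor\exp(e^\tau)\rfloor$, so that $n(\ln\ln i)=i$. The first two lemmas below describe the sequence $(L_n)$ at a typical curve.

\begin{lem}\label{Ln}
Assume {\bf H1} and {\bf H4}. For large $T$, on $\Omega_T$ and for all $\tau\ge\ln(2T)$,
\begin{equation}\label{key}
\left|\ln L_{n(\tau)}-\frac{e^{\tau/2}}{\sqrt{\alpha+1}}\big[Z(\tau)-b(\tau)\big]\right|\le C\tau^2,\qquad |Z(\tau)|\le C\sqrt\tau .
\end{equation}
Moreover, for $\mu$-almost every $\chi$, the function $x\mapsto L_{\lfloor x\rfloor}$ is slowly varying at infinity.
\end{lem}

\begin{lem}\label{upperclass}
Let $f$ be monotone and Lipschitz on $[\tau_0,\infty)$. Almost surely, $\limsup_{\tau\to\infty}\tau[Z(\tau)-f(\tau)]$ is positive if $\I(f)=\infty$, and negative if $\I(f)<\infty$.
\end{lem}

The next two lemmas concern a fixed curve $\chi$. They require only {\bf H1}--{\bf H3} and $h_n\downarrow0$. The first one is standard.

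\begin{lem}\label{fixed}
Let $\ell\in[0,1]$.
\begin{description}
\item[(a)] If $\sum p_i<\infty$, then there are a.s.\ finitely many hits, and $r_n^{[\ell]}(\chi)$ does not converge to $r(\chi)$ in probability.
\item[(b)] If $\sum p_i=\infty$, then a.s.\ $N_n\to\infty$, $B_n\to0$ and $r_n^{[0]}(\chi)\to r(\chi)$.
\item[(c)] If $\sum 1/(i^2p_i)<\infty$, then $r_n^{[\ell]}(\chi)\to r(\chi)$ a.s.
\end{description}
\end{lem}

\begin{lem}\label{last}
Let $0<\ell\le1$. Assume that $\sum p_i=\infty$ and that $L_{\lfloor x\rfloor}$ is slowly varying.
\begin{description}
\item[(a)] Along any subsequence on which $L_n\to0$, we have $V_n\to1$ in probability, and $r_n^{[\ell]}(\chi)-r(\chi)$ converges in law to $\varepsilon$.
\item[(b)] Along any subsequence on which $L_n\to\infty$, we have $V_n\to0$ in probability.
\end{description}
\end{lem}

By Lemma \ref{good}, almost surely \eqref{key} holds for all large $\tau$. Suppose that $\I(b)=\infty$. Then Lemma \ref{upperclass} and \eqref{key} give $\limsup L_n=\infty$, and $m_n\ge L_n$ shows that $\sum p_i=\infty$. Suppose instead that $\I(b)<\infty$. The same two results give $L_n\le\exp(-(\ln n)^{1/3})$ for large $n$, so that $\sum p_i<\infty$. Thus, for almost every $\chi$,
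\begin{equation}\label{series}
\sum_ip_i=\infty\iff\I(b)=\infty .
\end{equation}
Assertion (i) follows from Lemma \ref{fixed}(a) and (b).

For (ii), apply Lemma \ref{upperclass} to $-Z$ and $-b$. If $\I(-b)<\infty$, then $L_n\ge\exp((\ln n)^{1/3})$ for large $n$, and Lemma \ref{fixed}(c) applies. If $\I(-b)=\infty$, then $\liminf L_n=0$. In that case, convergence in probability is excluded by Lemma \ref{fixed}(a) when $\sum p_i<\infty$, and by Lemma \ref{last}(a) otherwise. \hfill$\square$

\subsubsection{Proof of Lemma \ref{Ln}}
The bound on $Z$ follows from Lemma \ref{laplace} and \eqref{defZ}. Since $b$ is Lipschitz, $|b(\tau)|\le C\tau$ for large $\tau$, and the Lipschitz constant of $x\mapsto b(\ln x)\sqrt x$ on $[x_0,\infty)$ tends to $0$ as $x_0\to\infty$. For $n=n(\tau)$ and $t=\Psi(h_n)$, we thus have
$$t=\ln n+\frac{e^{\tau/2}b(\tau)}{\sqrt{\alpha+1}}+O(1),\qquad |t-e^\tau|\le C\tau e^{\tau/2}.$$
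In particular $t\ge T$, and the proof of Theorem \ref{smallball} gives $\ln L_n=\ln n-t+\Gamma(u(t))+O(\tau)$. By the bound on $\Gamma'$ in Lemma \ref{laplace}, $\Gamma(u(t))=\Gamma(u(e^\tau))+O(\tau^{3/2})$. Together with \eqref{defZ}, this proves \eqref{key}.

Gaussian measures are log-concave (\citet{Borell}), so $\psi(h)=-\ln F_\chi(h)$ is convex. For $z>1$, its right derivative satisfies
$$\frac{\psi(h)-\psi(h/z)}{h-h/z}\le\psi'(h)\le\frac{\psi(zh)-\psi(h)}{zh-h}.$$
By Theorem \ref{smallball} and the bound on $Z$, $\psi\sim\Psi$ at $0$ for almost every $\chi$. Letting $h\to0$ and then $z\to1$, we get $\psi'\sim\Psi'$. Consequently, for every $z>1$, as $x\to\infty$,
$$\ln\frac{p_{\lfloor x\rfloor}}{p_{\lfloor zx\rfloor}}=[1+o(1)]\left[\Psi(h_{\lfloor zx\rfloor})-\Psi(h_{\lfloor x\rfloor})\right]\to\ln z .$$
This is the slow variation of $L_{\lfloor x\rfloor}$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{upperclass}}
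We use the following case of the theorem of \citet{QW71}. Let a standardized stationary Gaussian process have correlation $1-c\tau^2+o(\tau^2)$ at $0$, and $O(\tau^{-\delta})$ at infinity, with $c,\delta>0$. Let $\phi$ be positive and nondecreasing. Then the process exceeds $\phi$ at arbitrarily large times with probability $0$ or $1$, according as $\int^\infty e^{-\phi(\tau)^2/2}d\tau$ is finite or infinite. This applies to $Z$, because $\rho(\tau)=1-\frac{2\alpha-1}{24}\tau^2+o(\tau^2)$ and $\rho(\tau)=O(e^{-|\tau|/2})$.

If $f$ is bounded above, then $\I(f)=\infty$, and it suffices to take $\phi(\tau)=\sqrt{\ln\tau}$. Otherwise $f$ increases to infinity. The functions $\phi_\pm=f\pm1/f$ are then eventually positive and nondecreasing, and $e^{-\phi_\pm^2/2}\asymp e^{-f^2/2}$. Also $1/f(\tau)\ge c/\tau$. We conclude by using $\phi_+$ when $\I(f)=\infty$, and $\phi_-$ when $\I(f)<\infty$. \hfill$\square$

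\subsubsection{Proof of Lemma \ref{fixed}}
(a) By the Borel--Cantelli Lemma, there are finitely many hits, so the estimator is eventually constant. With probability at least $p_1>0$ there is a hit. In that case the limiting value has a positive conditional variance given the covariates. So the limit is not a.s.\ equal to $r(\chi)$.

(b) By independence, $N_n\to\infty$ a.s., and hence $\sum_{i\le n}p_i^{-\ell}K_i\to\infty$. Toeplitz's Lemma and \eqref{envelope} give $B_n\to0$. With $D_n=\sum_{i\le n}K_i$, we have
$$\sum_{i\text{ hit}}\frac{K_i^2}{D_i^2}\le\frac{K_+^2}{K_-^2}\sum_{k\ge1}\frac1{k^2}<\infty .$$
Kolmogorov's strong law, applied conditionally on the covariates, gives $D_n^{-1}\sum_{i\le n}K_i\varepsilon_i\to0$ a.s.

(c) The Cauchy--Schwarz inequality and the divergence of $\sum 1/i$ show that $\sum p_i=\infty$. Thus $B_n\to0$, and $d_n=\sum_{i\le n}p_i^{1-\ell}$ tends to infinity. By monotonicity, $d_n\ge np_n^{1-\ell}$. The variances of $p_i^{-\ell}K_i$ and $p_i^{-\ell}K_i\varepsilon_i$ are at most $Cp_i^{1-2\ell}$, and
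$$\sum_i\frac{p_i^{1-2\ell}}{d_i^2}\le\sum_i\frac1{i^2p_i}<\infty .$$
By Kolmogorov's strong law, a.s.\ $\sum_{i\le n}p_i^{-\ell}K_i\ge[K_-+o(1)]d_n$ and $\sum_{i\le n}p_i^{-\ell}K_i\varepsilon_i=o(d_n)$. We conclude with \eqref{decomp}. \hfill$\square$

\subsubsection{Proof of Lemma \ref{last}}
Here constants may depend on $\chi$ and $\ell$. We use the uniform convergence theorem and Karamata's theorem (\citet{BGT}, Theorem 1.2.1 and Proposition 1.5.8). Since $\ell>0$, the latter gives $\sum_{i<j}p_i^{1-\ell}\le Cjp_j^{1-\ell}$ for all $j$.

(a) Let $J_n$ be the last hit up to $n$, with $J_n=0$ and $w_{n,0}=0$ if there is none. For $j\ge1$, the event $\{J_n=j\}$ is independent of $\X_1,\dots,\X_{j-1}$. Hence
\begin{equation}\label{lastweight}
\Eb_\chi\left[1-w_{n,j}\mid J_n=j\right]\le\frac{K_+\sum_{i<j}p_i^{1-\ell}}{K_-\,p_j^{-\ell}}\le CL_j .
\end{equation}
Fix $\delta>0$. Let $k_n$ be the largest $k\le n$ with $L_k\ge\delta$, and $k_n=0$ if there is none. We claim that, along the given subsequence,
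\begin{equation}\label{claim}
\sum_{k_n<i\le n}p_i\to\infty .
\end{equation}
By extracting further subsequences, we may assume that $(k_n)$ is bounded or tends to infinity. In the first case, \eqref{claim} follows from $\sum p_i=\infty$. In the second case, fix an integer $z\ge2$. For large $n$, slow variation gives $L_i\ge\delta/2$ for $k_n\le i\le zk_n$. Since $L_n\to0$, this forces $n>zk_n$. The sum in \eqref{claim} is then at least $(\delta/2)\ln z+o(1)$. As $z$ is arbitrary, the claim follows.

By \eqref{claim}, with probability tending to one we have $J_n>k_n$, and therefore $L_{J_n}<\delta$. Then \eqref{lastweight} gives $\limsup\Eb_\chi[1-w_{n,J_n}]\le C\delta$. So $w_{n,J_n}\to1$ in probability, and $V_n\to1$. Given the covariates, and on $\{J_n\ge1\}$, the variable $\varepsilon_{J_n}$ has the law of $\varepsilon$, and $\sum_iw_{n,i}\varepsilon_i-\varepsilon_{J_n}$ has second moment at most $2\sigma^2(1-w_{n,J_n})^2$. Since $B_n\to0$, the convergence in law follows from \eqref{decomp}.

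(b) For large $n$, we have $p_n\le p_i\le3p_n$ whenever $n/2<i\le n$. If there are $N'\ge1$ hits in this range, then $V_n\le\max_iw_{n,i}\le3K_+/(K_-N')$. Now $N'$ is a sum of independent Bernoulli variables, and its mean is at least $L_n/2$. It therefore tends to infinity in probability. \hfill$\square$

\subsection{Proof of Theorem \ref{limitrisk}}
We use \eqref{decomp} and dominated convergence, which is justified by \eqref{envelope} and $V_n\le1$. If $\I(b)<\infty$, then by \eqref{series} the variables $B_n$ and $V_n$ are eventually constant. The limit of $V_n$ is positive as soon as there is a hit. So $R_n^{[\ell]}$ has a positive limit. If $\I(b)=\infty$, then \eqref{series} and Lemma \ref{fixed}(b) give $\Eb B_n^2\to0$ for every $\ell$. For $\ell=0$, we also have $V_n\le K_+/(K_-N_n)\to0$, so that $R_n^{[0]}\to0$.

Now put $\tau=\ln\ln n$, and consider the disjoint events $A_n^-=\{L_n\le1/\ln n\}$ and $A_n^+=\{L_n\ge\ln n\}$. Apply \eqref{key} with $T=e^\tau/2$. Outside an event of probability $o(1)$, $A_n^-$ occurs if $Z(\tau)<b(\tau)-1/\tau$, and $A_n^+$ occurs if $Z(\tau)>b(\tau)+1/\tau$. Since $Z(\tau)$ is standard normal,
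$$\Pb(A_n^-)=\Phi(b(\tau))+o(1),\qquad \Pb(A_n^+)=1-\Phi(b(\tau))+o(1).$$
Let $\ell>0$ and $\I(b)=\infty$. By Lemmas \ref{Ln} and \ref{last}, for almost every $\chi$,
$$(1-\Eb_\chi V_n)\mathds{1}_{A_n^-}\to0\qquad\text{and}\qquad(\Eb_\chi V_n)\mathds{1}_{A_n^+}\to0 .$$
Hence $\Eb V_n=\Phi(b(\tau))+o(1)$. Finally, the ball of radius $h_n$ is empty with conditional probability $(1-p_n)^n$. This is at least $1-1/\ln n$ on $A_n^-$, and at most $1/n$ on $A_n^+$, which proves the last assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{rate}}
In this subsection $\ell=0$ and $b$ is constant. The theorem follows by letting $\eta\to0$ in Lemmas \ref{lower} and \ref{upper}, and using the continuity stated in Lemma \ref{persist}. Properties of this kind are known for persistence exponents (see \citet{LS04}); we include a short proof.

\begin{lem}\label{persist}
The limit \eqref{theta} exists and belongs to $(0,\infty)$. The function $\theta_\alpha$ is continuous on $\R$, and tends to infinity at $-\infty$.
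\end{lem}

\begin{lem}\label{lower}
For every $\eta>0$, $\displaystyle\ \liminf_{n\to\infty}\frac{\ln R_n^{[0]}}{\ln\ln n}\ge-\theta_\alpha(b-\eta)$.
\end{lem}

\begin{lem}\label{upper}
For every $\eta>0$, $\displaystyle\ \limsup_{n\to\infty}\frac{\ln R_n^{[0]}}{\ln\ln n}\le-\min\{\theta_\alpha(b+\eta),\gamma\}$.
\end{lem}

\subsubsection{Proof of Lemma \ref{persist}}
Since $\rho\ge0$, Slepian's inequality gives $\Pi(z,\tau+\tau')\ge\Pi(z,\tau)\Pi(z,\tau')$. By continuity of the paths, $\Pi(z,\tau)>0$ for small $\tau$. So the limit exists and is finite. By log-concavity of Gaussian measures, $\ln\Pi(z,\tau)$ is concave in $z$. Thus $\theta_\alpha$ is a finite convex function on $\R$, and is continuous.

Fix $\delta\in(0,1)$, and choose $M$ such that $\sum_{j\ne0}\rho(jM)\le\delta$. The covariance matrix of $(Z(jM))_{1\le j\le k}$ then has its eigenvalues in $[1-\delta,1+\delta]$. Bounding the density of this vector, we get
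$$\Pi(z,kM)\le\left[\sqrt{\frac{1+\delta}{1-\delta}}\;\Phi\left(\frac{z}{\sqrt{1+\delta}}\right)\right]^k .$$
For fixed $z$, the bracket is less than $1$ when $\delta$ is small. For fixed $\delta$, it tends to $0$ as $z\to-\infty$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lower}}
We exhibit a set of curves at which the expected number of hits is bounded above and below. If $N_n\ge1$, the Cauchy--Schwarz inequality gives $V_n\ge1/N_n$. Restricting to the event that $1$ is a hit, and using Jensen's inequality, we obtain
\begin{equation}\label{Vlower}
\Eb_\chi V_n\ge\frac{p_1}{1+m_n}.
\end{equation}
Let $\mathcal C=\{\xi_j^2\le j^{(\alpha-1)/2}\text{ for all }j\}$. This event has positive probability. It confines $\chi$ to a compact set, because $\sum_j\lambda_jj^{(\alpha-1)/2}<\infty$. Covering this set by finitely many balls of radius $h_1/2$, we see that $p_1\ge c$ on $\mathcal C$. Note that the $|\xi_j|$ are still independent under $\Pb(\cdot\mid\mathcal C)$.

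Fix $M>0$. For $k\ge1$, define
\begin{align*}
A_k&=\left\{L_i\le(\ln i)^{-2}\text{ for all $i$ such that }kM\le\ln\ln i\le(k+1)M\right\},\\
A_k'&=\Big\{\max_{[kM,(k+1)M]}Z<b-\eta\Big\}.
\end{align*}
By \eqref{key}, for large $k$ we have $A_k\supset A_k'\cap\Omega_{T_k}$ with $T_k=e^{kM}/2$. A stationary Gaussian process whose correlation tends to $0$ is mixing (\citet{Maruyama}). Therefore, as $k\to\infty$,
$$\Pb(A_k'\cap\mathcal C)=\Eb\left[\mathds{1}_{A_k'}\,\Pb(\mathcal C\mid Z)\right]\to\Pi(b-\eta,M)\,\Pb(\mathcal C).$$
Since $\Pb(\Omega_{T_k})\to1$, there is $k_0\ge1$ such that $\Pb(A_k\mid\mathcal C)\ge\frac12\Pi(b-\eta,M)$ for all $k\ge k_0$.

For fixed $\chi$, $\|\X-\chi\|^2$ has the law of $\sum_j\lambda_j(\zeta_j-|\xi_j|)^2$, with independent standard normal $\zeta_j$. Each term is stochastically increasing in $|\xi_j|$. Hence every $p_i$ is a nonincreasing function of $(|\xi_j|)_j$, and every $A_k$ is an increasing event. By the inequality of \citet{Harris}, increasing events are positively correlated under a product measure. With $y=\ln\ln n$, this gives
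$$\Pb\Big(\bigcap_{k_0\le k\le y/M}A_k\ \Big|\ \mathcal C\Big)\ge\left[\tfrac12\Pi(b-\eta,M)\right]^{y/M}.$$
On this intersection, $m_n\le n(k_0M)+\sum_{i\ge2}1/(i\ln^2i)$, a bound that does not depend on $n$. By \eqref{decomp} and \eqref{Vlower},
$$R_n^{[0]}\ge\sigma^2\Eb V_n\ge c\left[\tfrac12\Pi(b-\eta,M)\right]^{y/M},$$
where $c$ depends on $M$ and $\eta$ but not on $n$. Take logarithms, divide by $y$, and let $n\to\infty$ and then $M\to\infty$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{upper}}
Let $R_n(\chi)=\Eb_\chi[B_n^2+\sigma^2V_n]$, which is always at most $CG(\chi)^2$. We first show that, for $1\le n'\le n$,
\begin{equation}\label{condrisk}
R_n(\chi)\le CG(\chi)^2\left(h_{n'}^{2\beta}+\frac{1+m_{n'}}{m_n}\right).
\end{equation}
By Chebyshev's inequality, $\Pb_\chi(N_n<m_n/2)\le4/m_n$. On the complementary event, all the weights are at most $C/m_n$, so that $V_n\le C/m_n$. On the same event, Jensen's inequality and \eqref{envelope} give
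$$B_n^2\le\sum_iw_{n,i}\left[r(\X_i)-r(\chi)\right]^2\le G(\chi)^2\left(h_{n'}^{2\beta}+\frac{CN_{n'}}{m_n}\right).$$
Taking expectations proves \eqref{condrisk}.

We now classify the curves according to the time of their last good period. Fix an integer $d\ge3$, and put $y=\ln\ln n$ and $y_j=jy/d$. Take $\kappa=4d\gamma$ and $T=\frac12e^{y/(4d)}$, so that $\Pb(\Omega_T^c)\le Ce^{-\gamma y}$. Define
$$E_j=\Big\{\max_{[y_j,y]}Z<b+\eta\Big\},\qquad 1\le j\le d-1,$$
and let $E_d$ be the whole probability space. These events increase with $j$. Writing $\theta'=\theta_\alpha(b+\eta)$, we have by stationarity
\begin{equation}\label{PEj}
\Pb(E_j)=\exp\left[-\theta'(1-j/d)\,y+o(y)\right],\qquad 1\le j\le d .
\end{equation}

Let $1\le j\le d-1$, and work on $\Omega_T\setminus E_j$ with $n$ large. There is $\tau\in[y_j,y]$ such that $Z(\tau)\ge b+\eta$. Since $n(\tau)\le n$, \eqref{key} gives
$$m_n\ge L_{n(\tau)}\ge\exp\left(c\,e^{y_j/2}\right).$$
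Take $n'=n(y_{j-1})$. The indices $i\le\exp(e^{y/(4d)})$ contribute at most $\exp(e^{y/(4d)})$ to $m_{n'}$. For the other indices $i\le n'$, \eqref{key} gives $ip_i\le\exp(C\sqrt y\,e^{y_{j-1}/2})$. Therefore
$$1+m_{n'}\le1+\exp\left(e^{y/(4d)}\right)+(1+e^y)\exp\left(C\sqrt y\,e^{y_{j-1}/2}\right)=\exp\left[o\left(e^{y_j/2}\right)\right].$$
It follows that $(1+m_{n'})/m_n\le e^{-\gamma y}$ for $n$ beyond a deterministic rank. By \eqref{Psi} and {\bf H4}, we also have $h_{n'}^{2\beta}\le Ce^{-\gamma y_{j-1}}$. So \eqref{condrisk} yields
$$R_n(\chi)\le CG(\chi)^2e^{-\gamma y_{j-1}}\qquad\text{on }\Omega_T\setminus E_j .$$

By Fernique's theorem, $\Eb[G(\chi)^2\mathds{1}_{\{\|\chi\|>y\}}]\le Ce^{-cy^2}$. On $\{\|\chi\|\le y\}$, we have $G(\chi)^2\le e^{o(y)}$. The probability space is covered by $\Omega_T^c$, $E_1$ and the events $\Omega_T\cap(E_{j+1}\setminus E_j)$. Hence
$$R_n^{[0]}\le Ce^{-cy^2}+e^{o(y)}\Big[e^{-\gamma y}+\Pb(E_1)+\sum_{j=1}^{d-1}\Pb(E_{j+1})\,e^{-\gamma y_{j-1}}\Big].$$
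For $1\le j\le d-1$,
$$\theta'\Big(1-\frac{j+1}d\Big)+\gamma\,\frac{j-1}d\ge\Big(1-\frac2d\Big)\min\{\theta',\gamma\}.$$
By \eqref{PEj}, we get $\limsup y^{-1}\ln R_n^{[0]}\le-(1-2/d)\min\{\theta',\gamma\}$. It remains to let $d\to\infty$. \hfill$\square$

\subsection{Proof of Corollary \ref{brown}}
By Theorem \ref{smallball}, $p_n=n^{-9/(32A)+o(1)}$ for almost every $\chi$. Assertion (i) then follows from Lemma \ref{fixed}(c) and (a). If $A=9/32$, then {\bf H4} holds with $b=0$, and $\gamma=\beta$. In view of Theorems \ref{test}--\ref{rate}, we only have to check that $\theta_2(0)=3/16$.

Let $f(x)=\sum_{k\ge0}\zeta_kx^k$, $|x|<1$, where the $\zeta_k$ are independent standard normal variables. \citet{FTZ} (Sections 1 and 3.1) prove that, for an explicit constant $c_0>0$,
$$\Pb\big(f\text{ has no zero in }[-1+2\delta,1-2\delta]\big)\sim c_0\,\delta^{3/8}\qquad\text{as }\delta\to0 .$$
Since $\Eb[f(x)f(x')]=1/(1-xx')$, the process $\tau\mapsto f(\tanh(\tau/2))/\cosh(\tau/2)$ has covariance $1/\cosh((\tau-\tau')/2)$. It therefore has the law of $Z$ for $\alpha=2$. The interval above corresponds to $|\tau|\le\ln((1-\delta)/\delta)$. By stationarity and symmetry,
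$$2\,\Pi\left(0,\,2\ln\frac{1-\delta}{\delta}\right)\sim c_0\,\delta^{3/8},$$
and hence $\theta_2(0)=3/16$. \hfill$\square$

\end{document}
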